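# Exact Differentially Private Summation via Hidden Disconnected Private Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exact summation over a public-private network whose private part is disconnected. If the eavesdropper knows the private network, every exact protocol discloses the sum of the data in each component. We ask whether this can be avoided when the private network is random and unknown to the eavesdropper. Let $n$ agents hold elements of an abelian group of order $m$, and let the hidden components have $k$ nodes each. For $k\ge3$, we show that one sweep of Privacy-Preserving/Summation-Consistent (PPSC) gossip with uniform noise conceals any transfer between any two agents. It is $(\epsilon,\delta)$-differentially private with $\delta=2\exp(-c\epsilon^2n/m^{1/(k-1)})$. For fixed $\epsilon$, this exponent is sharp for the mechanism up to a factor $O(\log m)$. Next, we show that every exact private protocol, however interactive, needs $m=O(n^{k-1})$. Thus a hidden network can privately sum words of $(k-1)\log_2n$ bits, up to an additive $O(\log\log n)$. For $k=2$, a Pfaffian argument shows that no exact protocol is private once $m\ge10$. In particular, $n/3$ hidden disjoint paths on three nodes suffice for exact average consensus on bounded integers with $\delta=e^{-\Omega(\epsilon^2\sqrt n)}$.

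## 1 Introduction

Adding numbers held by different agents is the basic step of average consensus, distributed optimization and federated learning. The messages exchanged during this step may expose the summands to an eavesdropper. Independent noise protects the summands but spoils the sum. Noise that cancels across the network leaves the sum intact, but has to be coordinated over secure links.

Wang, Liu, Manchester and Shi [1] proposed to save on such links with a *public-private network*. The agents first randomize their states by PPSC gossip over a sparse private network, and then run consensus over a public one. A distinctive feature of [1] is that the private network may be disconnected, with as little as one secure neighbor per agent. This has a price. Gossip preserves the sum within each component, and an eavesdropper who knows the components can read off all these sums. Accordingly, the adjacency relation in the PPSC and consensus theorems of [1] only relates inputs that have the same sum on every component.

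We consider the case where the eavesdropper does not know who is linked to whom. The component sums are still present in the public states, but they have to be located among many subsets of agents. Can secrecy of the private network replace its connectivity? If so, is one secure neighbor enough, and how much can be computed?

### 1.1 Contributions

We require privacy for transfers between *arbitrary* agents, and prove the following.

- **Hidden triples suffice.** With components of $k\ge3$ nodes, PPSC is private for $m$ up to order $(\epsilon^2n/\log(2/\delta))^{k-1}$. We also bound its $\delta$ from below (Theorem 1). This yields exact private averaging of integers, and averaging of reals with the accuracy of a trusted curator (Theorem 2).
- **No protocol does substantially better.** Every exact private protocol needs $m=O(n^{k-1})$, even with unlimited public discussion (Theorem 3).
- **Hidden pairs do not suffice.** Over a hidden perfect matching, every exact protocol has $\delta\ge(1-9/m)/(1+e^\epsilon)$, regardless of $n$ (Theorem 4).

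All results are information-theoretic. The positive results need the endpoints of the private links to stay secret, which is a stronger assumption than that of [1].

### 1.2 Related Work

PPSC gossip is developed in [1, 2]. Other analyses of cancelling noise obtain privacy from connectivity of the honest agents [3], including those that use sparse random graphs [4]. For a known key structure, Zhao and Sun [5] characterize the feasibility of perfectly secure summation by connectivity. Hidden graphs have been used to preserve connectivity under adaptive corruptions [6], and a secret deal of cards has been used for key agreement [7]. We are not aware of an earlier study of summation over a hidden network with bounded components.

The closest technical work concerns the split-and-mix protocol of Ishai, Kushilevitz, Ostrovsky and Sahai [8]. Our noise vector has the law of its output for $n/k$ users, each splitting zero into $k$ shares. The analyses of Balle et al. [9] and Ghazi et al. [10] bound the statistical distance between the outputs for any two inputs with equal sums. For $k\ge4$, the bound of [9] is $O(\sqrt{m/n^{k-2}})$, and our Lemma 1 is a variant of their collision estimate.

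That route cannot reach our range. Theorem 1(iii) shows that statistical security *fails* for $m\gg n^{k-2}$, while differential privacy survives for almost another factor of $n$. Our $\delta$ is also stretched-exponentially small rather than polynomially small. Differential privacy under sum-preserving changes was studied in [11], with a number of shares that grows with the parameters.

Villani and Yang [12] study planted matchings in hypergraphs with independent noise edges. Their recovery threshold is at constant noise degree, which corresponds to $m\asymp n^{k-1}$. Impossibility of recovery does not give the likelihood-ratio bounds needed here.

Our proofs borrow several ideas. Deducing local uniformity from a global entropy bound is inspired by Johansson, Kahn and Vu [13]. The passage from random to worst-case values resembles the self-correction of Blum, Luby and Rubinfeld [14]. Theorem 3 uses a mutual-information bound of the kind in [15]. Theorem 4 combines Tutte's matrix [16] with an argument in the spirit of slice rank [17].

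**Notation.** Throughout, $A$ is a finite abelian group of order $m\ge2$, and $\log$ is the natural logarithm. The vector $a\mathbf e_i$ has entry $a$ in position $i$ and zeros elsewhere. An *$\ell$-sharing of $s\in A$* is a uniformly random vector in $A^\ell$ with sum $s$. Any $\ell-1$ of its entries are independent and uniform. For measures, $\|\cdot\|$ is the $\ell^1$ norm.

## 2 Problem Definition

### 2.1 Hidden Private Networks

Each agent $i\in\mathrm V=\{1,\dots,n\}$ holds $x_i\in A$, and the goal is to compute $\sum_ix_i$. The agents communicate over a public graph $\mathrm G$ and a private graph $\mathrm G_{\rm p}$.

**Standing Assumption.** (i) The graph $\mathrm G$ is fixed and connected, and the eavesdropper sees all messages sent over it. (ii) The graph $\mathrm G_{\rm p}$ is obtained by assigning the agents to the nodes of a publicly known graph uniformly at random, independently of the data. Each agent knows its own neighbors in $\mathrm G_{\rm p}$. The eavesdropper sees neither the assignment nor the private messages.

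### 2.2 Exact and Differentially Private Computation

A protocol runs for finitely many rounds. In each round, an agent sends public and private messages based on its index, input, neighbors, own coins and received messages. Let $\mathscr M(\mathbf x)$ be the public transcript, which takes countably many values.

**Definition 1.** (i) Two inputs are *adjacent* if they differ by $a(\mathbf e_i-\mathbf e_j)$ for some $a\in A$ and $i,j\in\mathrm V$. A protocol is *$(\epsilon,\delta)$-private* if
$$\mathbb P(\mathscr M(\mathbf x)\in R)\le e^\epsilon\,\mathbb P(\mathscr M(\mathbf x')\in R)+\delta$$
for all adjacent $\mathbf x,\mathbf x'$ and all $R$. The probabilities include the choice of $\mathrm G_{\rm p}$.

(ii) A protocol is *exact* if, for every input, $\sum_ix_i$ almost surely equals a fixed function of the transcript.

If only the agents learn the sum, one of them can announce it. This does not affect (i), because adjacent inputs have equal sums.

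## 3 PPSC Mechanism and Averaging Consensus over Hidden Networks

### 3.1 Single-Sweep PPSC Mechanism

We use the gossip step of [1, 2], with uniform noise in place of Gaussian noise.

> **Algorithm 1 (Single-sweep PPSC).**
>
> **Input:** states $\beta_i=x_i$.
>
> 1. Each component of $\mathrm G_{\rm p}$ chooses a rooted spanning tree.
> 2. From the leaves upwards, each non-root agent $i$ draws a uniform $\gamma_i\in A$, sends $\beta_i-\gamma_i$ to its parent, and sets $\beta_i\leftarrow\gamma_i$. The parent adds the message to its own state.
>
> **Output:** the final states $\mathbf y$, which are made public.

On each component, $\mathbf y$ is a sharing of the component sum. Hence
$$\mathbf y=\mathbf x+\mathbf Z,\tag{1}$$
where, given $\mathrm G_{\rm p}$, the vector $\mathbf Z$ consists of independent sharings of zero on the components. In particular, the mechanism is exact.

**Theorem 1.** *Let every component of $\mathrm G_{\rm p}$ have between $k$ and $K$ nodes, where $3\le k\le K$. Let $0<\epsilon\le1$ and $\theta=m^{1/(k-1)}$.*

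*(i) Algorithm 1 is $(\epsilon,\delta)$-private with*
$$\delta=2\exp(-c_K\,\epsilon^2n/\theta),$$
*where $c_K>0$ depends only on $K$.*

*(ii) If $K=k$, $n\ge4k$, and Algorithm 1 is $(\epsilon,\delta)$-private, then $\delta\ge m^{-k-36n/\theta}$.*

*(iii) If $K=k$ is fixed, $n\to\infty$ and $m/n^{k-2}\to\infty$, then there are inputs with equal sums whose outputs have total variation distance $1-o(1)$.*

The randomized schedule of [1] can also be used. After $O_K(\log(n/\delta'))$ steps, with probability at least $1-\delta'$, every component has performed a sweep in consecutive steps. Later steps preserve the uniform law with given sum. With uniform noise, the output is therefore within total variation distance $\delta'$ of (1).

### 3.2 Discussion: Curious Agents

Suppose that a fixed set of $f$ agents shares its view with the eavesdropper. Condition on the components that meet this set, and on the noise inside them. The rest of the network is still uniformly assigned. So Theorem 1(i) applies, with $n-Kf$ in place of $n$, to transfers between agents outside those components. It gives no such guarantee to an agent who shares a component with the coalition.

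### 3.3 The Averaging Consensus Algorithm

Give each edge of $\mathrm G$ weight $1/n$. Let $\mathbf L$ be the resulting Laplacian and $\lambda_{\rm G}$ its second smallest eigenvalue.

> **Algorithm 2 (Averaging consensus over a hidden network).**
>
> **Input:** $x_i\in\mathbb Z_m$.
>
> 1. Run Algorithm 1, and regard each $y_i\in\{0,\dots,m-1\}$ as a real number.
> 2. Over $\mathrm G$, iterate $\mathbf y\leftarrow(\mathbf I-\mathbf L)\mathbf y$ for $T>\lambda_{\rm G}^{-1}\log(2n^{3/2}m)$ steps.
>
> **Output:** at agent $i$, the integer nearest to $ny_i$, reduced modulo $m$.

**Theorem 2.** *Let every component have between $3$ and $K$ nodes, and let $0<\epsilon\le1$. There is $c'_K>0$ such that the following hold.*

*(i) For data in $\{0,\dots,B\}$ and $m=nB+1$, Algorithm 2 gives every agent the exact average. It is $(\epsilon,\delta)$-private with $\delta=2\exp(-c'_K\epsilon^2\sqrt{n/B})$.*

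*(ii) For data in $[0,1]$, one run of Algorithm 2 with local pre- and post-processing computes the average with mean square error $O(1/(\epsilon n)^2)$. It is $(2\epsilon,\delta)$-differentially private under an arbitrary change of one agent's datum, with $\delta=2\exp(-c'_K\epsilon^2n^{1/4})$.*

## 4 Limits of Arbitrary Protocols

Algorithm 1 uses no public interaction, and its masks do not depend on who the agents' neighbors are. In this section we allow arbitrary protocols.

### 4.1 Capacity of a Hidden Network

**Theorem 3.** *Let every component have exactly $k$ nodes. Every exact $(\epsilon,\delta)$-private protocol satisfies*
$$(1-k\delta-k/n)\log m\le(k-1)\log n+k\epsilon+k^2 .$$

Fix $k\ge3$, $\epsilon\in(0,1]$ and $b>0$. Let $m^*$ be the largest group order that admits an exact $(\epsilon,n^{-b})$-private protocol. For large $n$, Theorems 1 and 3 give
$$\Omega\big((n/\log n)^{k-1}\big)\le m^*\le O(n^{k-1}).$$

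Note that $L$ summations in $A$ form one summation in $A^L$. The budget of about $(k-1)\log_2n$ bits therefore applies to the whole lifetime of the hidden network.

### 4.2 One Secure Neighbor per Agent

For $k=2$, Theorem 3 leaves room for $m$ of order $n$. However, there is an algebraic obstruction.

**Theorem 4.** *Let $n\ge4$ be even, and let $\mathrm G_{\rm p}$ be a uniformly random perfect matching. Every exact $(\epsilon,\delta)$-private protocol satisfies*
$$(1+e^\epsilon)\delta\ge1-9/m .$$
*For integer summation of data in $\{0,\dots,B\}$, the same holds with right-hand side $1-18/(B+2)$.*

## 5 Conclusions

Secrecy of a private network can replace its connectivity when the components have at least three nodes. With components of size $k$, a single PPSC sweep attains the optimal word length up to $O(\log\log n)$ bits. With components of two nodes, exact private summation is impossible outside small alphabets. We have not closed the polylogarithmic gap in $m^*$, and we do not know whether Theorem 4 extends to protocols that may err with small probability.

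## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

In A.1–A.3, all constants depend only on $K$. Let $j\in[k,K]$ be a most frequent component size. At least $n/K^2$ components have this size. For $t\ge\theta$ and $\ell\ge k-1$,
$$m/t^\ell\le(\theta/t)^2,\qquad 1/t\le\theta/t.\tag{2}$$

We work with probability laws on multisets of elements of $A$. The *product* of two laws is the law of the union of independent samples. We identify a law on multisets with the law of a uniformly random ordering of its sample. This identification preserves $\|\cdot\|$.

Let $[\xi]$ be the point mass at the multiset of entries of a vector $\xi$. Let $\mathsf S_\ell(s)$ be the law of an $\ell$-sharing of $s$. We call each sharing in a product a *block*. Put
$$\mathsf P=\mathsf S_j(0),\qquad \mathsf B_s=\prod_{i=1}^h\mathsf S_{j-1}(s_i)\quad\text{for }s\in A^h .$$
Thus, if a specified entry of a $\mathsf P$-block equals $a$, the rest of that block has law $\mathsf B_{-a}$.

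Let $\mathsf M,\mathsf M'$ be laws on multisets of the same size, possibly depending on auxiliary random variables. We write $\mathsf M\approx\mathsf M'$ if
$$\mathbb E\,\|\mathsf M\mathsf P^t-\mathsf M'\mathsf P^t\|=O(\theta/t)\quad\text{for all }t\ge1 .$$
The norm is at most $2$, so it suffices to check this for $t$ above a large constant multiple of $\theta$. We use four rules.

- A bounded number of relations can be chained, by the triangle inequality.
- Both sides can be multiplied by the same, possibly random, law, since multiplication contracts the norm.
- Expectations can be taken on both sides, by convexity.
- A common factor $\mathsf P^i$ with $i=O(1)$ can be cancelled, by replacing $t$ with $t-i$.

### A.2 Technical lemmas

Let $D_t=(jt-1)\log m-H(\mathsf P^t)$, where $H$ is the entropy of the ordered sample. This is the relative entropy of $\mathsf P^t$ with respect to the uniform law on zero-sum vectors in $A^{jt}$. In particular, $D_t\ge0$.

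**Lemma 1.** $D_t\le4m(e/t)^{j-2}$.

*Proof.* Let $Z,Z'$ be independent ordered samples, and let $\pi,\pi'$ be their partitions of the positions into blocks. By Jensen's inequality, $e^{D_t}\le m^{jt-1}\mathbb P(Z=Z')$.

Let $\nu$ be the number of classes of the finest common coarsening of $\pi$ and $\pi'$. Given $\pi,\pi'$, the difference $Z-Z'$ is uniform on the vectors that sum to zero on each class. There are $m^{jt-\nu}$ such vectors, so $e^{D_t}\le\mathbb E\,m^{\nu-1}$.

Now $m^\nu$ counts the $m$-colorings of the positions that are constant on the blocks of both partitions. Fix $\pi$. There are $M=\binom{t}{t_1,\dots,t_m}$ colorings of its blocks with $t_i$ blocks of color $i$. Each is constant on the blocks of $\pi'$ with probability $M/\binom{jt}{jt_1,\dots,jt_m}\le M^{1-j}$. Therefore
$$\mathbb E\,m^\nu\le\sum_{t_1+\dots+t_m=t}M^{2-j}.$$

We have $\sum_{i=1}^{s-1}i!(s-i)!\le4(s-1)!$, since every term other than the first and last is at most $2(s-2)!$. By induction on $r$, the sum of $\prod_it_i!$ over compositions of $t$ into $r$ positive parts is at most $4^{r-1}(t-r+1)!$. Each such composition also has
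$$M\ge\frac{t!}{(t-r+1)!}\ge(t/e)^{r-1}.$$
Hence the sum of $M^{2-j}=M^{-1}M^{3-j}$ over these compositions is at most $(4(e/t)^{j-2})^{r-1}$. Choosing the $r$ colors that occur, we get
$$\mathbb E\,m^{\nu-1}\le\sum_{r\ge1}\frac{m^{r-1}}{r!}\big(4(e/t)^{j-2}\big)^{r-1}\le\exp\big(4m(e/t)^{j-2}\big).\qquad\square$$

In our range $D_t$ may be large. We only use that $D_t/t$ is small.

**Lemma 2.** *If $b$ is a $j$-sharing of $0$, then $\mathsf B_b\approx\mathsf P^{j-1}$.*

*Proof.* Let $t$ exceed a large multiple of $\theta$, and put $t_0=\lfloor t/2\rfloor$. By telescoping, Lemma 1 and (2), some $s\in(t_0,2t_0]$ satisfies
$$D_{s-1}-D_s\le D_{t_0}/t_0=O(\theta^2/t^2).$$

Let $Q$ be the law on $A^{js}$ of a $j$-sharing of $0$ followed by an independent ordered sample of $\mathsf P^{s-1}$. Its symmetrization is $\mathsf P^s$, and $\log\mathsf P^s(z)$ is symmetric in $z$. Hence
$$\mathrm{KL}(Q\,\|\,\mathsf P^s)=H(\mathsf P^s)-H(Q)=\log m+D_{s-1}-D_s .$$

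Let $\mathcal F$ be the event that the first $j$ entries sum to zero, so that $Q(\mathcal F)=1$. Under $\mathsf P^s$, this sum is uniform unless the first $j$ positions form a block. They do so with probability $\binom{js-1}{j-1}^{-1}\le s^{1-j}$. Thus $m\mathsf P^s(\mathcal F)\le1+m/s^{j-1}$, and
$$\mathrm{KL}\big(Q\,\|\,\mathsf P^s(\cdot\mid\mathcal F)\big)=D_{s-1}-D_s+\log\big(m\mathsf P^s(\mathcal F)\big)=O(\theta^2/t^2).$$

Let $\mathcal Q$ be the event that the first $j$ positions lie in distinct blocks. Then $\mathbb P(\mathcal Q)=1-O(1/t)$ and $\mathbb P(\mathcal F\mid\mathcal Q)=1/m$. It follows that $\mathbb P(\mathcal Q\mid\mathcal F)=1-O(\theta/t)$. Together with Pinsker's inequality, this gives
$$\|Q-\mathsf P^s(\cdot\mid\mathcal F\cap\mathcal Q)\|=O(\theta/t).$$

Under both laws, the first $j$ entries form a sharing of zero, which we call $-b$. Given $b$, the remaining entries have law $\mathsf P^{s-1}$ under the first and $\mathsf B_b\mathsf P^{s-j}$ under the second. So
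$$\mathbb E\|(\mathsf B_b-\mathsf P^{j-1})\mathsf P^{s-j}\|=O(\theta/t).$$
Multiplying by $\mathsf P^{t-s+j}$ completes the proof. $\square$

**Lemma 3.** *Let $k-1\le\ell\le K$ and $u\in A$, and let $\xi$ be an $\ell$-sharing of $u$. Then, uniformly in $u$,*
$$\mathbb E\big([\xi]\,\mathsf B_{-\xi}\big)\approx\mathsf P^\ell .$$

*Proof.* The left side is the law of $\ell$ independent $\mathsf P$-blocks conditioned on their first entries summing to $u$.

Take $t+\ell$ independent $\mathsf P$-blocks. Let $X$ count the $\ell$-sets of blocks whose first entries sum to $u$. These events have probability $1/m$. They are pairwise independent, because each of two distinct $\ell$-sets contains a block outside the other.

Reweighting by $X/\mathbb EX$ amounts to choosing a uniform $\ell$-set and conditioning on its event. By (2), the norm to be bounded is therefore at most
$$\mathbb E\,|X/\mathbb EX-1|\le\sqrt{m\Big/\tbinom{t+\ell}{\ell}}=O(\theta/t).\qquad\square$$

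**Lemma 4.** *If $h\le2K$ and $s,s'\in A^h$ have equal sums, then $\mathsf B_s\approx\mathsf B_{s'}$, uniformly in $s,s'$.*

*Proof.* *Step 1: uniform pairs.* Let $a,a'$ be jointly distributed, each uniform on $A^2$, with equal sums. Given them, let $b$ be a $(j-2)$-sharing of $-a_1-a_2$. Both $(a,b)$ and $(a',b)$ are $j$-sharings of zero. By Lemma 2,
$$\mathsf B_a\mathsf P^{j-1}\approx\mathsf B_a\mathsf B_{a'}\mathsf B_b\approx\mathsf B_{a'}\mathsf P^{j-1}.$$
Thus $\mathsf B_a\approx\mathsf B_{a'}$.

*Step 2: uniform entries.* Let $a,a'$ be random vectors of the same bounded length $p$, with equal sums. Assume only that each single entry is uniform.

Take an independent $j$-sharing $b$ of zero. Put $r_0=b_1$ and $r_i=r_{i-1}+a_i-a_i'$. Each $r_i$ is uniform and independent of $(a,a')$, and $r_p=r_0$. Step 1 gives $\mathsf B_{a_i}\mathsf B_{r_{i-1}}\approx\mathsf B_{a'_i}\mathsf B_{r_i}$ for each $i$. Chaining these relations gives $\mathsf B_a\mathsf B_{b_1}\approx\mathsf B_{a'}\mathsf B_{b_1}$.

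Now multiply by $\mathsf B_{(b_2,\dots,b_j)}$, apply Lemma 2, and cancel $\mathsf P^{j-1}$. We obtain $\mathsf B_a\approx\mathsf B_{a'}$.

*Step 3: fixed vectors.* Let $\xi$ concatenate independent $(j-1)$-sharings of $s_1,\dots,s_h$. Define $\xi'$ independently from $s'$ in the same way. Then $\mathbb E[\xi]=\mathsf B_s$ and $\mathbb E[\xi']=\mathsf B_{s'}$.

Since $j-1\ge2$, all entries of $\xi$ and $\xi'$ are uniform, so Step 2 applies to $-\xi,-\xi'$. Using Lemma 3 for the first and last relations,
$$\mathsf B_s\mathsf P^{h(j-1)}\approx\mathbb E\big([\xi][\xi']\mathsf B_{-\xi'}\big)\approx\mathbb E\big([\xi][\xi']\mathsf B_{-\xi}\big)\approx\mathsf B_{s'}\mathsf P^{h(j-1)} .$$
Cancelling the power of $\mathsf P$ proves the lemma. $\square$

**Lemma 5.** *There is a constant $C$ with the following property. Let $\ell_1,\ell_2\in[k-1,K]$, $h=\ell_1+\ell_2$, and $\mathsf N=\mathsf S_{\ell_1}(u)\mathsf S_{\ell_2}(v)$. Regard $\mu=\mathsf N\mathsf P^t$ as a law on $A^h\times A^{jt}$. For $t\ge C\theta$ and every $s\in A^h$ with sum $u+v$,*
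$$\|m^h\mu(s,\cdot)-\mathsf P^t\|\le C\theta/t .$$

*Proof.* Let $J\le h$ be the number of blocks contained in the first $h$ positions. Given the positions of all blocks, the first $h$ entries equal $s$ with probability at most $m^{J-h}$. Equality holds when $J=0$.

Consider a collection of $i$ blocks, of which $i'$ are $\mathsf P$-blocks. It has at least $i(k-1)+i'$ entries, so it lies in the first $h$ positions with probability $O(t^{-i(k-1)-i'})$. There are $O(t^{i'})$ such collections. Hence $\mathbb P(J=i)=O(t^{-i(k-1)})$.

Let $\mathcal Q$ be the event that the first $h$ positions lie in $h$ distinct $\mathsf P$-blocks, so that $\mathbb P(\mathcal Q^c)=O(1/t)$. By (2), the part of $m^h\mu(s,\cdot)$ that comes from $\mathcal Q^c$ has mass at most
$$\mathbb P(\mathcal Q^c)+\sum_{i=1}^hm^i\,\mathbb P(J=i)=O(\theta/t).$$

The part that comes from $\mathcal Q$ is $\mathbb P(\mathcal Q)\,\mathsf N\mathsf B_{-s}\mathsf P^{t-h}$. Let $\xi$ concatenate an $\ell_1$-sharing of $u$ and an independent $\ell_2$-sharing of $v$. By Lemma 4 and then Lemma 3,
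$$\mathsf N\mathsf B_{-s}=\mathbb E\big([\xi]\mathsf B_{-s}\big)\approx\mathbb E\big([\xi]\mathsf B_{-\xi}\big)\approx\mathsf P^h .$$
So this part is within $O(\theta/t)$ of $\mathsf P^t$. $\square$

### A.3 Proof of statement (i)

By (1) and symmetry, it suffices to compare $\mathbf Z$ with $\mathbf Z'=\mathbf Z+a(\mathbf e_1-\mathbf e_2)$. Condition on the nodes to which agents 1 and 2 are assigned. If these lie in one component, the two laws coincide.

Otherwise, let the two components have $\ell_1+1$ and $\ell_2+1$ nodes. Under both laws, the first two entries are uniform on $A^2$. Condition on their being $(-u,-v)$. The remaining entries are in uniformly random order, with respective laws
$$\mathsf N\mathsf P^{p}\mathsf R\quad\text{and}\quad\mathsf N'\mathsf P^{p}\mathsf R .$$
Here $\mathsf N=\mathsf S_{\ell_1}(u)\mathsf S_{\ell_2}(v)$ and $\mathsf N'=\mathsf S_{\ell_1}(u+a)\mathsf S_{\ell_2}(v-a)$. The number $p\ge n/K^2-2$ counts the other components of size $j$, and $\mathsf R$ accounts for the rest.

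Put $t=\lceil12C\theta/\epsilon\rceil$ and $r=\lfloor p/t\rfloor$. We claim that for every set $R$ of multisets,
$$(\mathsf N\mathsf P^{rt})(R)\le e^\epsilon(\mathsf N'\mathsf P^{rt})(R)+e^{-r\epsilon/12}.\tag{3}$$

This is trivial for $r=0$, so assume $r\ge1$. Let $\mu=\mathsf N\mathsf P^t$, $\mu'=\mathsf N'\mathsf P^t$ and $g=\min\{1,\mu'/\mu\}$, with $g=1$ where $\mu=0$. The function $g$ is symmetric, and $g\mu\le\mu'$. For **every** $s$ with sum $u+v$, Lemma 5 applied to $\mu$ and $\mu'$ gives
$$\mathbb E_{w\sim\mathsf P^t}\big(1-g(s,w)\big)\le\frac{C\theta}{t}+m^h\sum_w\big(\mu(s,w)-\mu'(s,w)\big)_+\le\frac{3C\theta}{t}\le\frac\epsilon4 .$$

Draw $s\sim\mathsf N$ and $w_1,\dots,w_r\sim\mathsf P^t$ independently, and let $W$ be their union. Put $\bar g=\frac1r\sum_ig(s,w_i)$. Given $s$, the variables $1-g(s,w_i)$ are independent, lie in $[0,1]$, and have mean at most $\epsilon/4$. The Chernoff bound gives
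$$\mathbb P(\bar g<1-\epsilon/2)\le e^{-r\epsilon/12}.$$

For each $i$, condition on the samples $w_{i'}$ with $i'\ne i$ and use $g\mu\le\mu'$. This gives
$$\mathbb E\big(g(s,w_i)\mathbf 1_{W\in R}\big)\le(\mathsf N'\mathsf P^{rt})(R).$$
The same bound then holds for $\mathbb E(\bar g\,\mathbf 1_{W\in R})$. Since $1-\epsilon/2\ge e^{-\epsilon}$, we also have
$$\mathbb P(W\in R)\le e^\epsilon\,\mathbb E(\bar g\,\mathbf 1_{W\in R})+\mathbb P(\bar g<1-\epsilon/2).$$
This proves (3).

Multiplication by $\mathsf P^{p-rt}\mathsf R$ is post-processing, and averaging over the conditioning preserves the inequality. Finally, $r\ge n/(K^2t)-3$ and $t=O(\theta/\epsilon)$. Hence $e^{-r\epsilon/12}\le2\exp(-c_K\epsilon^2n/\theta)$. $\square$

### A.4 Proof of statement (ii)

Let $q=n/k\ge4$ and $i=\lceil36q/\theta\rceil$. It suffices to show $\delta\ge m^{-ki}$. We compare the inputs $\mathbf 0$ and $-a(\mathbf e_1-\mathbf e_2)$, where $a\ne0$.

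Suppose first that $i\ge q$. The event $\mathbf y=\mathbf 0$ has probability $m^{q-n}$ under the first input and $\frac{k-1}{n-1}m^{q-n}$ under the second. So $\delta\ge(1-e/4)m^{q-n}\ge m^{-n}\ge m^{-ki}$.

Now let $i<q$, and suppose that $\delta<m^{-ki}$. For $1\le h\le ki$, let $I$ be a set of $h$ agents containing 1 but not 2. Put
$$\rho_h=m^h\,\mathbb P(\mathbf Z_I=\mathbf 0)=\mathbb E\,m^{J}\ge1,\qquad\rho_0=1,$$
where $J$ counts the components inside $I$.

Under the second input, $\mathbf y_I=\mathbf 0$ is impossible if the component of agent 1 lies inside $I$. Otherwise, $Z_1$ is uniform and independent of $\mathbf Z_{I\setminus\{1\}}$. This event therefore has probability at most $m^{-h}\rho_{h-1}$. Privacy gives $\rho_h\le e\rho_{h-1}+\delta m^h\le4\rho_{h-1}$, so $\rho_{ki}\le4^{ki}$.

On the other hand, the event $J=i$ alone gives
$$\rho_{ki}\ge m^i\binom qi\Big/\binom{kq}{ki}\ge\big(e^{-k}(\theta i/q)^{k-1}\big)^i\ge\big(e^{-k}36^{k-1}\big)^i .$$
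This is a contradiction, because $36^{k-1}>(4e)^k$ for $k\ge3$. $\square$

### A.5 Proof of statement (iii)

Let $X$ count the $k$-sets of agents whose outputs sum to zero, and put $\Lambda=\binom nk/m$.

For a uniformly random zero-sum input, $\mathbf y$ is an $n$-sharing of zero. For $n>2k$, the counted events are then pairwise independent. So $X$ has mean $\Lambda$ and variance at most $\Lambda$.

For the input $\mathbf 0$, condition on $\mathrm G_{\rm p}$. The components always count, and every other $k$-set has a uniform sum. So $\mathbb EX=\Lambda+(1-1/m)n/k$.

Let $I,I'$ be $k$-sets that are not components. Their sums are independent unless, for some nontrivial characters $\chi,\chi'$ of $A$, the map $i\mapsto\chi^{\mathbf 1_I(i)}\chi'^{\,\mathbf 1_{I'}(i)}$ is constant on every component $\Gamma$. This forces $I'\cap\Gamma\in\{I\cap\Gamma,\Gamma\setminus I\}$ for every $\Gamma$. Since $I'$ is not a component, there are at most $2^k$ choices of $I'$ for each $I$. Hence $\operatorname{Var}X\le2^k\Lambda$.

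Since $\Lambda=o(n^2)$, Chebyshev's inequality shows that the two laws have total variation distance $1-o(1)$. By convexity, the same holds with some fixed zero-sum input in place of the random one. $\square$

## Appendix B. Proof of Theorem 2

### B.1 Proof of statement (i)

The eigenvalues of $\mathbf L$ lie in $[0,1]$. After $T$ steps, every state is within $e^{-\lambda_{\rm G}T}\sqrt n\,m<1/(2n)$ of the mean of the PPSC outputs. So every agent outputs $\sum_ix_i\bmod m$. For $m=nB+1$, this determines the integer sum.

The transcript is a function of the PPSC output. Theorem 1(i) with $k=3$ therefore gives the privacy claim. $\square$

### B.2 Proof of statement (ii)

Let $B=\lceil\sqrt n\rceil$ and $m=2nB$. Agent $i$, with datum $d_i$, rounds $Bd_i$ without bias to a neighboring integer $x_i$. Agent 1 also adds an integer $\eta$ with $\mathbb P(\eta=l)\propto e^{-\epsilon|l|/B}$. After Algorithm 2, each agent takes the element of $\{0,\dots,nB\}$ cyclically nearest to its output, and divides by $nB$.

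The decoded integer is within $2|\eta|$ of $\sum_ix_i$. We have $\mathbb E\eta^2\le2B^2/\epsilon^2$, and the total rounding variance is at most $n/4$. This gives the error bound.

Now change the datum of agent $i$. Couple the roundings so that $\mathbf x'=\mathbf x+a\mathbf e_i$ with $|a|\le B$, and condition on them. For each $l$, the inputs $\mathbf x+l\mathbf e_1$ and $\mathbf x'+(l-a)\mathbf e_1$ are adjacent. Moreover, $\mathbb P(\eta=l)\le e^\epsilon\mathbb P(\eta=l-a)$. Apply Theorem 1(i), with $\theta=O(n^{3/4})$, and average over $l$. $\square$

## Appendix C. Proof of Theorem 3

### C.1 Preliminaries

Different components have independent coins and interact only through public messages. Hence every transcript $\tau$ has the usual rectangle property
$$\mathbb P(\mathscr M(\mathbf x)=\tau\mid\mathrm G_{\rm p})=\prod_{\Gamma}w_\tau(\Gamma,\mathbf x_\Gamma).\tag{4}$$
The product runs over the components, viewed as labeled graphs. The factor $w_\tau(\Gamma,\mathbf x_\Gamma)$ is the probability that $\Gamma$ produces its part of $\tau$ when it is fed the remaining part.

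Suppose that $\tau$ is possible for both $\mathbf x$ and $\mathbf x'$ on the same $\mathrm G_{\rm p}$. By (4), it remains possible when $\mathbf x_\Gamma$ is replaced by $\mathbf x'_\Gamma$. For an exact protocol, these two subvectors must then have equal sums. Thus *the transcript and $\mathrm G_{\rm p}$ together determine every component sum*.

### C.2 Proof of the theorem

Let $q=n/k$. Let $\mathbf X$ be uniform on $A^n$, with sum $\Sigma$ and transcript $\mathcal T$. By C.1,
$$q\log m\le I(\mathbf X;\mathcal T,\mathrm G_{\rm p})\le H(\mathrm G_{\rm p})+\log m+I(\mathbf X;\mathcal T\mid\Sigma).\tag{5}$$

The graph can be specified by repeatedly describing the component of the smallest unlisted agent. Hence $H(\mathrm G_{\rm p})\le q\big((k-1)\log n+\binom k2\log2\big)$.

Since $X_1,\dots,X_{n-1},\Sigma$ are independent,
$$I(\mathbf X;\mathcal T\mid\Sigma)\le\sum_{i<n}I\big(X_i;\mathcal T\mid\Sigma,(X_l)_{l\ne i,n}\big).$$

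Fix $i$ and the conditioning variables. The $m$ values of $X_i$ give pairwise adjacent inputs. Let $P_a$, $a\in A$, be their transcript laws, and let $\bar P$ be their average. Averaging the privacy inequality gives $P_a(R)\le e^\epsilon\bar P(R)+\delta$ for all $R$.

So $P_a=P'+P''$, where $P'=\min\{P_a,e^\epsilon\bar P\}$, and $P''\le m\bar P$ has mass at most $\delta$. By the log-sum inequality,
$$\mathrm{KL}(P_a\|\bar P)\le\log2+\sum P'\log\frac{P'}{\bar P}+\sum P''\log\frac{P''}{\bar P}\le\log2+\epsilon+\delta\log m .$$

Therefore $I(\mathbf X;\mathcal T\mid\Sigma)\le n(\log2+\epsilon+\delta\log m)$. Substitute into (5), divide by $q$, and use $\binom{k+1}2\log2\le k^2$. $\square$

## Appendix D. Proof of Theorem 4

### D.1 A technical lemma

We consider inputs of the form $(a_1,a_2,a_3,0,\dots,0)$. Fix a transcript $\tau$ that is possible for the zero input. Call $a\in A^3$ *compatible* if $\tau$ is possible for the corresponding input. By (4), this means that $w_\tau>0$ on all edges of some perfect matching.

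By exactness, every compatible triple sums to zero. A *line* is the set of zero-sum triples with a prescribed value in one prescribed coordinate.

**Lemma 6.** *The compatible triples lie on at most nine lines.*

*Proof.* Suppose that $a$ and $a'$ are both compatible through matchings containing the edge $\{1,2\}$. Then $(a_1',a_2',a_3)$ is compatible through the first matching, so $a_3=a_3'$. The same argument applies to $\{1,3\}$ and $\{2,3\}$. Thus matchings with an edge inside $\{1,2,3\}$ account for at most three lines.

For the other matchings, we work over the field of rational functions over $\mathbb Q$ in indeterminates $\zeta_{il}$, $i<l$. Define:

- the skew-symmetric matrix $\mathbf W$ indexed by $\{4,\dots,n\}$, whose $(i,l)$ entry for $i<l$ is $\zeta_{il}$ if $w_\tau(\{i,l\},(0,0))>0$, and zero otherwise;
- for $i\le3$ and $b\in A$, the column $v_i(b)$ indexed by $\{4,\dots,n\}$, whose $l$-th entry is $\zeta_{il}$ if $w_\tau(\{i,l\},(b,0))>0$, and zero otherwise.

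For a matrix $\mathbf V=[v_1\ v_2\ v_3]$, put
$$\Phi(v_1,v_2,v_3)=\operatorname{Pf}\begin{pmatrix}\mathbf W&\mathbf V\\-\mathbf V^\top&0\end{pmatrix}.$$
This form is trilinear. Let $\phi(a)=\Phi(v_1(a_1),v_2(a_2),v_3(a_3))$. Distinct perfect matchings contribute distinct monomials to the Pfaffian. So $\phi(a)\ne0$ exactly when $a$ is compatible through a matching with no edge inside $\{1,2,3\}$.

The matrix $\mathbf W$ is skew-symmetric of odd order, so $\mathbf W\kappa=0$ for some $\kappa\ne0$. If $\kappa^\top v_i=0$ for all three $i$, then $(\kappa,0,0,0)$ is in the kernel of the bordered matrix. In that case $\Phi(v_1,v_2,v_3)=0$.

Put $\alpha_i(b)=\kappa^\top v_i(b)$. Let $A_i$ be the support of $\alpha_i$, or $A_i=A$ if $\alpha_i\equiv0$. Choose $o\in A_1\times A_2\times A_3$, with nonzero sum if possible. Set $\lambda_i(b)=\alpha_i(b)/\alpha_i(o_i)$, or $\lambda_i\equiv0$ if $\alpha_i\equiv0$.

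Each vector $v_i(a_i)-\lambda_i(a_i)v_i(o_i)$ is annihilated by $\kappa^\top$. Expanding $\Phi$ at these three vectors gives
$$\sum_{I\subseteq\{1,2,3\}}\phi(a^I)\prod_{i\in I}\big(-\lambda_i(a_i)\big)=0,$$
where $a^I$ is $a$ with $a_i$ replaced by $o_i$ for $i\in I$.

If $\phi(a)\ne0$, then the term of some nonempty $I$ is also nonzero. Both $a$ and $a^I$ then sum to zero. There are three cases.

- If $I=\{i\}$, then $a_i=o_i$. This gives three lines.
- If $|I|=2$, the coordinate of $a$ outside $I$ equals $-\sum_{i\in I}o_i$. This gives three more lines.
- If $|I|=3$, then $o$ sums to zero. By the choice of $o$, each $A_i$ is a singleton. Since $\lambda_1(a_1)\ne0$, we get $a_1=o_1$, a line already counted. $\square$

### D.2 Proof of the theorem

For a zero-sum triple $a$, let $R_a$ be the set of transcripts that are impossible for the corresponding input. The path
$$(0,0,0)\to(a_1,-a_1,0)\to(a_1,a_2,a_3)$$
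consists of two adjacencies. Hence $\mathbb P(\mathscr M(\mathbf 0)\in R_a)\le(1+e^\epsilon)\delta$.

By Lemma 6, every transcript that is possible for $\mathbf 0$ belongs to $R_a$ for at least $m^2-9m$ of the $m^2$ zero-sum triples. Averaging over $a$ gives $(1+e^\epsilon)\delta\ge1-9/m$.

For integer data, use the triples in $\{0,\dots,B\}^3$ with sum $B$, and the path $(B,0,0)\to(a_1,B-a_1,0)\to a$. The proof of Lemma 6 applies with alphabet $\{0,\dots,B\}$ and with sum $B$ in place of sum zero. There are $\binom{B+2}2$ such triples, and each line contains at most $B+1$ of them. This gives the second bound. $\square$

## References

[1] L. Wang, Y. Liu, I. Manchester, G. Shi. Differentially private distributed computation via public-private communication networks. arXiv:2101.01376.

[2] Y. Liu, J. Wu, I. Manchester, G. Shi. Dynamical privacy in distributed computing, Part II: PPSC gossip algorithms. arXiv:1808.00120.

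[3] N. Gupta, J. Katz, N. Chopra. Information-theoretic privacy in distributed average consensus. arXiv:1809.01794.

[4] J. Bell, K. Bonawitz, A. Gascón, T. Lepoint, M. Raykova. Secure single-server aggregation with (poly)logarithmic overhead. CCS 2020.

[5] Y. Zhao, H. Sun. Secure summation: capacity region, groupwise key, and feasibility. arXiv:2205.08458.

[6] N. Chandran, W. Chongchitmate, J. Garay, S. Goldwasser, R. Ostrovsky, V. Zikas. The hidden graph model: communication locality and optimal resiliency with adaptive faults. ITCS 2015.

[7] M. Fischer, R. Wright. Bounds on secret key exchange using a random deal of cards. J. Cryptology 9 (1996).

[8] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.

[9] B. Balle, J. Bell, A. Gascón, K. Nissim. Improved summation from shuffling. arXiv:1909.11225. See also arXiv:2002.00817.

[10] B. Ghazi, P. Manurangsi, R. Pagh, A. Velingker. Private aggregation from fewer anonymous messages. EUROCRYPT 2020.

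[11] B. Ghazi, R. Pagh, A. Velingker. Scalable and differentially private distributed aggregation in the shuffled model. arXiv:1906.08320.

[12] L. Villani, D. Yang. Planted matchings in random hypergraphs. arXiv:2612.05323.

[13] A. Johansson, J. Kahn, V. Vu. Factors in random graphs. Random Structures & Algorithms 33 (2008).

[14] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. J. Comput. System Sci. 47 (1993).

[15] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.

[16] W. T. Tutte. The factorization of linear graphs. J. London Math. Soc. 22 (1947).

[17] T. Tao. A symmetric formulation of the Croot–Lev–Pach–Ellenberg–Gijswijt capset bound. Blog post, 2016.
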